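\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Random sampling in chirp space: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Carlen and Vilela
Mendes that, almost surely, all uniform limits of finite sums of linear chirps
are determined by their values at independent uniform random points, one in each
cell of a lattice of arbitrary spacing. The proof uses a count of intervals and
a union bound, and extends to polynomial phases of all degrees.
\end{abstract}

\section{Introduction. Chirps, almost periods and random sampling}

Fourier analysis represents a signal by harmonics $e^{i\omega x}$, each of which
keeps the same frequency for all time. If the frequency is allowed to drift at a
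constant rate, the harmonics become linear chirps
\[
e^{i(\omega x+cx^{2})},\qquad \omega ,c\in \mathbb{R}.
\]
Up to normalization, these are the kernels of the fractional Fourier transform
\cite{Ozaktas}.

Whether a signal can be recovered from samples depends on its class and on the
position of the samples. Stable recovery of band-limited signals requires a
minimal sampling density \cite{Landau}. For sums of harmonics no lattice
$\lambda \mathbb{Z}$ is sufficient, since it does not see
$\sin (\pi x/\lambda )$. A random perturbation of the lattice removes this
obstruction. Fix any $\lambda >0$ and put
\begin{equation}
x_{n}=n\lambda +X_{n},\qquad n\in \mathbb{Z},  \label{sample}
\end{equation}
where the $X_{n}$ are independent and uniform on $[0,\lambda ]$. For almost
periodic functions, that is, uniform limits on $\mathbb{R}$ of finite linear
combinations of harmonics, the result is as follows.

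\begin{theorem}
(Collet \cite{Collet}) With probability one, the only almost periodic function
that vanishes at all the points (\ref{sample}) is the zero function.
\end{theorem}

Carlen and Vilela Mendes \cite{CVM} extended this statement from harmonics to
linear chirps (Theorem \ref{main} below). Like Collet, they use large deviations
to study averages of exponentials over the samples, and then argue that a
function vanishing on the samples has zero spectrum. For chirps they also
estimate the density of the phase wrapped around the circle. This route needs
two further facts: that one null set serves for uncountably many pairs
$(\omega ,c)$, and that a function is determined by its chirp spectrum. In the
arXiv version of \cite{CVM}, the estimate is made for one pair at a time, and the
second fact is only indicated.

The closest work in method is that of Ferri, Galindo and G\'{o}mez \cite{FGG}.
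They obtain sets of uniqueness for polynomial phases from a different, and
possibly much sparser, random construction, which goes back to Katznelson
\cite{Katz}; see also \cite{KK}. There one shows that the samples hit the sets on
which finitely many phases are close to prescribed values. For polynomial
phases, the measure of these sets is estimated by Weyl's criterion for continuous
well distribution, applied to rationally independent polynomials
\cite[Theorems 3.4 and 3.5]{FGG}.

From these works we borrow the idea of taking a union bound for the probability
of missing a set, over a finite grid of parameters (see \cite{KK} and
\cite[Lemma 2.10]{FGG}). The simplification is that the grid is applied directly
to the level sets of a sum of chirps, and that their measure is bounded below by
counting intervals. On a short interval far from the origin, $x$ hardly moves,
while $x^{2}$ runs through many almost periods. Such a separation of scales is
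familiar for lacunary frequencies (compare \cite[Corollary 3.10]{FGG}), and it is
indifferent to rational relations among the parameters. As a result, the proof
needs no exponential sum estimate, equidistribution theorem, large deviation
theory or spectral uniqueness theorem. The one classical fact that it uses,
Lemma \ref{bohr}, is proved in a few lines.

\section{A recurrence proof of uniqueness in chirp space}

A \textit{chirp polynomial} is a finite sum
\begin{equation}
g(x)=\sum_{j=1}^{k}B_{j}e^{i(\omega _{j}x+c_{j}x^{2})},\qquad
B_{j}\in \mathbb{C},\quad \omega _{j},c_{j}\in \mathbb{R},  \label{chirp}
\end{equation}
and the \textit{linear chirp space} $\mathcal{LC}$ consists of the uniform limits
on $\mathbb{R}$ of chirp polynomials. The phases
$\{\omega _{j}+c_{j}(x-\alpha _{j})\}x$ of \cite{CVM} take the form above when
$\omega _{j}-c_{j}\alpha _{j}$ is renamed $\omega _{j}$. We write $|E|$ for the
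Lebesgue measure of a set $E$, and take all intervals to be closed.

\begin{theorem}
\label{main}(Carlen and Vilela Mendes \cite{CVM}) Let $\lambda >0$. With
probability one, the only function in $\mathcal{LC}$ that vanishes at all the
points (\ref{sample}) is the zero function.
\end{theorem}

The exceptional null set does not depend on the function. The proof rests on a
deterministic fact: a chirp polynomial spends a positive fraction of the time
near each of its values.

\begin{theorem}
\label{rec}Let $g$ be a chirp polynomial, let $t\in \mathbb{R}$, and put
\[
R=\{x:\ |g(x)-g(t)|\leq 1\}.
\]
There is $\delta >0$ such that $|R\cap [0,N]|\geq \delta N$ for all large $N$.
\end{theorem}

We start from Bohr's observation that almost periods occur with bounded gaps
(see \cite{Bes}), with its usual compactness proof.

\begin{lemma}
\label{bohr}Let $D(s)=\sum_{r=1}^{q}b_{r}|e^{i\theta _{r}s}-1|$, with
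$b_{r}\geq 0$ and $\theta _{r}$ real, and let $\varepsilon >0$. There are
$L,\eta >0$ such that every interval of length $L$ contains an interval of length
$\eta $ on which $D\leq \varepsilon $.
\end{lemma}

\noindent \textbf{Proof:} The curve $\gamma (s)=(b_{r}e^{i\theta _{r}s})_{r}$ is
bounded in $\mathbb{C}^{q}$, so it is covered by finitely many $\ell ^{1}$ balls
of radius $\varepsilon /2$ centered on the curve. Since
$\Vert \gamma (a)-\gamma (s)\Vert _{1}=D(a-s)$, there is $M$ such that for every
real $a$, some $s\in [-M,M]$ has $D(a-s)\leq \varepsilon /2$. As $D$ is
Lipschitz, $D\leq \varepsilon $ on $[a-s,a-s+\eta ]$ for some $\eta >0$
independent of $a$. Take $L=2M+\eta $. $\Box $\medskip

\noindent \textbf{Proof of Theorem \ref{rec}:} For $g$ as in (\ref{chirp}), put
\[
D(s)=\sum_{j=1}^{k}|B_{j}|\left( |e^{i\omega _{j}s}-1|+|e^{ic_{j}s}-1|\right) .
\]
The triangle inequality gives
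\begin{equation}
|g(x)-g(t)|\leq D(x-t)+D(x^{2}-t^{2}).  \label{split}
\end{equation}
Take $L$ and $\eta $ from Lemma \ref{bohr} with $\varepsilon =1/2$, and let $J$
be any interval of length $L$ to the right of $\max (\eta ,L/\eta )$. By the
lemma, $J$ contains an interval $I=[a,a+\eta ]$ on which $D(x-t)\leq 1/2$.

The map $x\mapsto x^{2}-t^{2}$ takes $I$ onto an interval of length at least
$2a\eta \geq 2L$. This image contains at least $a\eta /L$ nonoverlapping
intervals of length $L$. By the lemma again, it meets $\{D\leq 1/2\}$ in measure
at least $a\eta ^{2}/L$. The derivative of the map on $I$ is positive and at most
$4a$, so
\[
\left| \{x\in I:\ D(x^{2}-t^{2})\leq 1/2\}\right| \geq \frac{\eta ^{2}}{4L}.
\]
By (\ref{split}), $|R\cap J|\geq \eta ^{2}/(4L)$ for every such $J$. Hence any
positive $\delta <\eta ^{2}/(4L^{2})$ will do. $\Box $\medskip

\noindent \textbf{Proof of Theorem \ref{main}:} Dilations preserve
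$\mathcal{LC}$, so we may take $\lambda =1$. For a positive integer $N$ and a
Borel set $E\subset [0,N]$, independence gives
\begin{equation}
\Pr (\text{no }x_{n}\text{ lies in }E)=\prod_{n=0}^{N-1}\bigl(1-|E\cap
[n,n+1]|\bigr)\leq e^{-|E|}.  \label{miss}
\end{equation}

Let $H_{k,N}$ be the finite set of chirp polynomials with $k$ terms whose $4k$
real parameters $\mathrm{Re}\,B_{j}$, $\mathrm{Im}\,B_{j}$, $\omega _{j}$,
$c_{j}$ belong to $N^{-3}\mathbb{Z}\cap [-k,k]$. Let $A_{k,N}$ be the event that,
for some $h\in H_{k,N}$, the set
\[
\{x\in [0,N]:\ |h(x)|\geq 3\}
\]
has measure at least $N/k$ and contains no $x_{n}$. By (\ref{miss}), for each
fixed $k$,
\[
\Pr (A_{k,N})\leq (2kN^{3}+1)^{4k}e^{-N/k}\longrightarrow 0\qquad
(N\rightarrow \infty ).
\]
Therefore
\begin{equation}
Z=\bigcup_{k\geq 1}\ \bigcap_{N\geq 3k^{2}}A_{k,N}  \label{null}
\end{equation}
is a null set.

Suppose that some nonzero $f\in \mathcal{LC}$ vanishes on the configuration
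$\{x_{n}\}$. We show that this configuration belongs to $Z$. Multiply $f$ by a
constant so that $|f(t)|=6$ for some $t$, and choose a chirp polynomial $g$ with
$\sup |f-g|\leq 1$. With $R$ as in Theorem \ref{rec},
\begin{equation}
|g(x_{n})|\leq 1\ \text{ for all }n,\qquad |g|\geq 4\ \text{ on }R.
\label{gap}
\end{equation}
Take $k$ so large that $|R\cap [0,N]|\geq N/k$ for all $N\geq k$, and that $g$,
padded with zero terms, has $k$ terms with all real parameters in $[-k,k]$.

For $N\geq 3k^{2}$, round each parameter of $g$ to a nearest multiple of
$N^{-3}$, obtaining $h\in H_{k,N}$. Each $B_{j}$ moves by at most $N^{-3}$, and
on $[0,N]$ each phase moves by at most $(N+N^{2})/(2N^{3})\leq 1/N$. Since
$|B_{j}|\leq 2k$,
\[
|g-h|\leq k\left( \frac{1}{N^{3}}+\frac{2k}{N}\right) \leq \frac{3k^{2}}{N}\leq
1\qquad \text{on }[0,N].
\]
By (\ref{gap}), $|h|\geq 3$ on $R\cap [0,N]$, whereas $|h|\leq 2$ at every sample
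point in $[0,N]$. Thus $A_{k,N}$ occurs for every $N\geq 3k^{2}$, and the
configuration belongs to $Z$. $\Box $\medskip

Applied to a difference, Theorem \ref{main} says that two signals in
$\mathcal{LC}$ with the same samples coincide. Approximate agreement is also
inherited from the samples, because on the same event of probability one
\begin{equation}
\sup_{x\in \mathbb{R}}|f(x)|=\sup_{n\in \mathbb{Z}}|f(x_{n})|\qquad
\text{for all }f\in \mathcal{LC}.  \label{sup}
\end{equation}
Indeed, $\mathcal{LC}$ is a uniformly closed algebra of bounded functions that
contains the constants and is closed under conjugation. If $S$ denotes the right
side of (\ref{sup}), the Weierstrass approximation theorem shows that
$\max (|f|^{2}-S^{2},0)$ is in $\mathcal{LC}$. This function vanishes on the
samples, hence everywhere.

\section{Nonlinear chirps}

Phases of higher degree are considered in both \cite{CVM} and \cite{FGG}, and the
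argument above covers them with one scale for each power of $x$. Let
$\mathcal{PC}$ be the space of uniform limits on $\mathbb{R}$ of sums
\begin{equation}
g(x)=\sum_{j=1}^{k}B_{j}\exp \Bigl(i\sum_{l=1}^{m}c_{jl}x^{l}\Bigr),\qquad
B_{j}\in \mathbb{C},\quad c_{jl}\in \mathbb{R}.  \label{poly}
\end{equation}
Both $k$ and $m$ may grow along the approximating sequence.

\begin{theorem}
Let $\lambda >0$. With probability one, the only function in $\mathcal{PC}$ that
vanishes at all the points (\ref{sample}) is the zero function.
\end{theorem}

\noindent \textbf{Proof:} We first extend Theorem \ref{rec} to the sums
(\ref{poly}). With $D(s)=\sum_{j,l}|B_{j}|\,|e^{ic_{jl}s}-1|$, inequality
(\ref{split}) becomes
\[
|g(x)-g(t)|\leq \sum_{l=1}^{m}D(x^{l}-t^{l}).
\]
Take $L$ and $\eta $ from Lemma \ref{bohr} with $\varepsilon =1/m$, and put
$L'=2^{m}L$ and $\eta '=\eta /m$. For $1\leq l\leq m$, the derivative of $x^{l}$
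on $[N/2,N]$ lies between $2^{-m}N^{l-1}$ and $mN^{l-1}$. Hence every subinterval
of $[N/2,N]$ of length $L'N^{1-l}$ contains an interval of length
$\eta 'N^{1-l}$ on which $D(x^{l}-t^{l})\leq 1/m$.

Let $N\geq \max (2L',L'/\eta ')$, and start from $[N/2,N]$. At step
$l=1,\ldots ,m$, cut from each current interval as many nonoverlapping pieces of
length $L'N^{1-l}$ as possible, and keep in each piece a subinterval of the kind
just described. The intervals being cut have length $N/2$ if $l=1$, and
$\eta 'N^{2-l}$ otherwise. So at least one piece fits in each, and the pieces
cover at least half of it. Each step therefore keeps at least a fraction
$\eta '/(2L')$ of the measure. The points left after $m$ steps lie in $R$, and so
\[
|R\cap [0,N]|\geq \left( \frac{\eta '}{2L'}\right) ^{m}\frac{N}{2}.
\]

Now take $\lambda =1$, and let $H_{k,N}$ consist of the sums (\ref{poly}) with
$m=k$ whose $k(k+2)$ real parameters belong to
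$N^{-k-1}\mathbb{Z}\cap [-k,k]$. For the corresponding events,
\[
\Pr (A_{k,N})\leq (2kN^{k+1}+1)^{k(k+2)}e^{-N/k}\longrightarrow 0\qquad
(N\rightarrow \infty ).
\]
For all large $k$, a given sum (\ref{poly}) can be padded with zeros so that it
has $k$ terms, $m=k$, and all parameters in $[-k,k]$. Rounding to the grid moves
each phase by at most $k/(2N)$ on $[0,N]$, and hence moves the sum by at most
$k(N^{-k-1}+k^{2}/N)\leq 2k^{3}/N$. With $2k^{3}$ in place of $3k^{2}$ in
(\ref{null}), the rest of the proof of Theorem \ref{main} applies unchanged.
$\Box $

\end{document}
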